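# RELAY: Update Order Can Replace the Second Retriever State, at a Sharp Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint training of a language-model policy and a retriever can be posed as a bilevel problem. Standard first-order solvers keep two retriever states. BRIDGE (Xiao et al., 2026) keeps one, and its guarantee levels off at an accuracy $\sigma$ set by the flatness of the RL objective. The same work observes that the order of retriever and policy updates matters. We ask whether order can do the job of the missing state, and show that it can. RELAY, a fixed periodic schedule of in-place gradient steps with one ascent step per period, reaches any hypergradient norm $\epsilon$ in $\tilde O(\epsilon^{-2}+\min\{G,\epsilon^{-1}\}\,\sigma^4\epsilon^{-5})$ steps. Here $G$ bounds the slope of the optimal retrieval loss. We prove that the second term is optimal up to logarithms, even if the step sizes have arbitrary signs and magnitudes and are chosen with full knowledge of the problem. For fixed $\sigma$, one state therefore costs $\tilde\Theta(\epsilon^{-6})$ steps in general and $\tilde\Theta(\epsilon^{-5})$ for bounded $G$, against $\tilde O(\epsilon^{-2})$ for two states. For bounded $G$, RELAY keeps the two-state rate down to accuracy $\sigma^{4/3}$.

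## 1 Introduction

In retrieval-augmented agentic reinforcement learning (RL), a policy $\theta$ reasons over documents supplied by a retriever $\eta$. Xiao et al. (2026) train the pair hierarchically. The retriever minimizes a retrieval-augmented generation (RAG) loss, and the policy minimizes an RL loss against the resulting retriever.

The usual first-order estimator for this problem subtracts policy gradients taken at two different retrievers. To save memory, BRIDGE keeps one retriever and discards that difference. The discarded term is small when the RL loss is flat in $\eta$, but it limits the attainable accuracy.

Xiao et al. also report that exchanging the RAG and RL phases changes the result. Updates that do not commute carry second-order information, and the discarded term is of this kind. This suggests a question:

> *Can the order of gradient steps on one policy and one retriever replace the second retriever state? If so, how many steps does it take?*

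Our contributions are as follows.

**C1)** We show that no ordering of descent steps removes the accuracy floor, whatever the periods, penalties and step sizes (Proposition 1).

**C2)** We introduce RELAY, which removes the floor with one ascent step per period and no auxiliary vector (Theorem 1). For bounded $G$, it also improves the accuracy available at rate $\tilde O(\epsilon^{-2})$ from $\sigma$ to $\sigma^{4/3}$.

**C3)** We prove a matching lower bound for every method whose policy steps each use gradients at a single retriever (Theorem 2). This separates one state from two by a polynomial factor.

### 1.1 Related Work

**First-order bilevel methods.** Penalty methods track two lower-level states (Kwon et al., 2023). Under the Polyak–Łojasiewicz (PL) condition, F²BA needs $\tilde O(\epsilon^{-2})$ gradients (Chen et al., 2024). Single-state methods omit either the value-function gradient, as in the Drop estimator (Shen et al., 2025), or both lower-level terms, as in PBGD-Free (Jiang et al., 2025) and BRIDGE. Jiang et al. (2025, Proposition 2) prove an error floor for PBGD-Free. Our Proposition 1 extends this to all descent schedules.

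**Contrastive learning rules.** Weight updates of opposite signs in two phases go back to contrastive Hebbian learning (Movellan, 1991) and equilibrium propagation (Scellier & Bengio, 2017). Later variants avoid storing the first phase by sampling one phase per update (Williams et al., 2023) or by adding a control variable for each parameter (Scellier et al., 2022). RELAY uses the same cancellation of signs, together with the Neumann-series form of the hypergradient (Ghadimi & Wang, 2018). To our knowledge, the optimal complexity of in-place updates has not been determined before.

**Lower bounds.** Kwon et al. (2024) and Gu et al. (2026) prove $\Omega(\epsilon^{-6})$ bounds for *noisy* bilevel oracles. Our gradients are exact, and the obstruction is geometric. We borrow their cutoff in the lower variable, and smooth gates in the style of Arjevani et al. (2023). The drift that we exploit is the discretization effect studied by Barrett & Dherin (2021). Lower bounds for gradient descent such as that of Ma & Chen (2026) concern predetermined step sizes, whereas ours covers all step sizes.

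## 2 Preliminaries: Bilevel Retriever–Policy Training

### 2.1 Objectives and assumptions

Write $f=\mathcal J_{\rm RL}$ and $g=\mathcal L_{\rm RAG}$, and define
$$S(\theta)=\arg\min_\eta g(\theta,\eta),\qquad g^*(\theta)=\min_\eta g(\theta,\eta),\qquad \Phi(\theta)=\min_{\eta\in S(\theta)}f(\theta,\eta).$$
The goal is an iterate with $\|\nabla\Phi(\theta)\|\le\epsilon$. As in the analysis of BRIDGE, gradients are exact and $\eta$ is updated directly.

**Assumption 1 (Smoothness).** The gradients and Hessians of $f$ and $g$ are $L$-Lipschitz. Also $\Phi(\theta_0)-\inf\Phi\le\Delta$ and $\|\nabla g(\theta_0,\eta_0)\|\le L$.

**Assumption 2 (Lower-level landscape).** For every $\theta$ and $t\in[0,1/\gamma_0]$, the function $h=g(\theta,\cdot)+tf(\theta,\cdot)$ attains its minimum and is $\mu$-PL, that is, $\frac12\|\nabla h\|^2\ge\mu(h-\min h)$. We take $\mu\le L$.

**Assumption 3 (Slopes).** There are $\sigma\in(0,1]$ and $G\in[1,\infty]$ such that, for all $\theta$ and $\eta^*\in S(\theta)$,
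$$\|\nabla_\eta f(\theta,\eta^*)\|\le\sigma,\qquad \|\nabla_\theta g(\theta,\eta^*)\|\le G.$$

BRIDGE neglects the first slope, and Drop neglects the second. The case $\sigma=1$, $G=\infty$ asks for neither to be small. We write $\bar G=\min\{G,1/\epsilon\}$.

**Relation to flatness.** Jiang et al. (2025) and Xiao et al. (2026) assume
$$|f(\theta,\eta)-f(\theta,\eta^*)|\le C\|\eta-\eta^*\|^p+\delta,\qquad p\in(1,3/2].$$
Their bounds on the gradient norm of the penalized objective level off at order $\delta^{(p-1)/p}$. They average $\delta$ along the trajectory, while we take $\delta\le1$ uniform in $\theta$.

Moving a distance $\delta^{1/p}$ along $\nabla_\eta f$ gives $\|\nabla_\eta f(\theta,\eta^*)\|\le(C+1+L/2)\,\delta^{(p-1)/p}$. Conversely, our hard instances have $f$ affine in $\eta$. By Young's inequality they are flat with $C=1$ and $\delta=\sigma^{p/(p-1)}$. So $\sigma$ corresponds to the known floor.

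### 2.2 Single-state methods

A *single-state method* repeats
$$\theta_{t+1}=\theta_t-a_t\nabla_\theta f(\theta_t,\eta_t)-b_t\nabla_\theta g(\theta_t,\eta_t),\tag{1}$$
$$\eta_{t+1}=\eta_t-a_t'\nabla_\eta f(\theta_t,\eta_t)-b_t'\nabla_\eta g(\theta_t,\eta_t),\tag{2}$$
with real coefficients. This covers Drop, PBGD-Free, RAG-then-RL, RL-then-RAG, and the idealized BRIDGE updates with any period.

Our negative results use only (1). They allow $a_t$, $b_t$ and $\eta_t$ to be arbitrary.

## 3 Trading a retriever state for update order

### 3.1 Descent steps are not enough

**Proposition 1.** *For every $\sigma\in(0,1]$ there is a scalar problem satisfying Assumptions 1–3, with $G=\infty$ and absolute $L,\mu,\Delta$, on which every sequence (1) with all $b_t\ge0$ has $|\Phi'(\theta_t)|>\sigma/4$ for all $t$.*

*Proof.* Let $\varphi'(x)=\sqrt{1+x^2}$, and set $f=\sigma\eta$, $g=\eta^2-\varphi(\theta+\eta)$ and $\theta_0=\eta_0=0$. Since $|\varphi''|\le1$ and $|\varphi'''|\le1$, the smoothness bounds hold and $g$ is $1$-strongly convex in $\eta$.

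The minimizer satisfies $2\eta^*=\varphi'(\theta+\eta^*)\ge1$. Hence $\Phi\ge0$, $\Phi(0)=\sigma/\sqrt3$ and $\Phi'=\sigma\varphi''/(2-\varphi'')$. For $\theta\ge0$ we have $\varphi''(\theta+\eta^*)\ge1/\sqrt5$, so $\Phi'>\sigma/4$. Finally, (1) reads $\theta_{t+1}=\theta_t+b_t\varphi'(\theta_t+\eta_t)\ge\theta_t$. ∎

### 3.2 Algorithm design

By Proposition 1, the policy must sometimes ascend the RAG loss. One such step per period is enough. For a constant $C_K$ depending only on $L,\mu,\Delta$, set
$$K=\lceil C_K\log(1/\epsilon)\rceil,\qquad \bar\sigma=\max\{\sigma,(\epsilon^3/\bar G)^{1/4}\},\qquad r=\frac{\epsilon}{K^3\bar\sigma},$$
$$\lambda=\frac r{\bar\sigma},\qquad b=\frac{r^2}{K\bar G},\qquad \alpha=Lb\lambda=\frac{L\epsilon^3}{K^{10}\bar G\bar\sigma^4}.\tag{3}$$

**Algorithm 1 (RELAY).** Repeat the following period.

1. **Fit.** Do $K$ times: $\eta\leftarrow\eta-L^{-1}\nabla_\eta g$.
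2. **RL step.** $(\theta,\eta)\leftarrow(\theta-\alpha\nabla_\theta f,\ \eta-\lambda\nabla_\eta f)$.
3. **RAG steps.** Do $K$ times: $(\theta,\eta)\leftarrow(\theta-b\nabla_\theta g,\ \eta-L^{-1}\nabla_\eta g)$.
4. **Ascent step.** $\theta\leftarrow\theta+Kb\nabla_\theta g$.

Every gradient is evaluated at the current pair, used once and discarded.

**Theorem 1 (Convergence of RELAY).** *Under Assumptions 1–3, for $C_K$ large enough and every $\epsilon\in(0,1/2]$, Algorithm 1 reaches an iterate with $\|\nabla\Phi(\theta)\|\le\epsilon$ within*
$$O\Big(\big(\epsilon^{-2}+\bar G\sigma^4\epsilon^{-5}\big)\log^{11}(1/\epsilon)\Big)$$
*steps. The hidden constant depends only on $L,\mu,\Delta$.*

The proof is in Appendix A.

**Interpretation.** The RL step stores the retrieval credit in the retriever itself, as a displacement of size at most $r$. While the retriever relaxes, the RAG steps pass this credit to the policy. They also move the policy along $-\nabla g^*$, and the ascent step undoes that motion.

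Ignoring logarithms, a period makes two errors. Nonlinearity contributes $br^2$, and imperfect retracing contributes $b^2\bar G$. Keeping both below $\alpha\epsilon$ leads to (3).

## 4 The price of a single state

### 4.1 A matching lower bound

**Theorem 2 (Lower bound for all step sizes).** *There are absolute constants $L,\Delta,c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\Lambda=\log_2(1/\epsilon)$, $\epsilon\Lambda^5\le\sigma\le1$ and $G\in[1,\infty]$. There is a problem satisfying Assumptions 1–3, with $f$ affine and $g$ $\frac12$-strongly convex in $\eta$, on which every sequence (1) satisfies*
$$\|\nabla\Phi(\theta_t)\|>\epsilon\qquad\text{for all }\ t<c\,\bar G\sigma^4\epsilon^{-5}\Lambda^{-12}.$$
*The policy has dimension $2\lfloor1/(\epsilon\bar G)\rfloor$, which is $2$ when $G=\infty$. The retriever has dimension at most $2\Lambda$.*

For comparison, Chen et al. (2024, Theorem 4.1) show that F²BA needs $O(\epsilon^{-2}\log(1/\epsilon))$ gradients under Assumptions 1–2 when $f$ is Lipschitz in $\eta$. This includes our hard instances.

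| Method | Retriever states | Accuracy | Steps |
|---|---|---|---|
| F²BA | 2 | any $\epsilon$ | $\tilde O(\epsilon^{-2})$ |
| PBGD-Free, BRIDGE | 1 | $\epsilon\gtrsim\sigma$ | $O(\epsilon^{-2})$ |
| **RELAY** | 1 | any $\epsilon$ | $\tilde O(\epsilon^{-2}+\bar G\sigma^4\epsilon^{-5})$ |
| **Every sequence (1)** | 1 | $\epsilon\Lambda^5\le\sigma$ | $\tilde\Omega(\bar G\sigma^4\epsilon^{-5})$ |

> **Key finding: the second state is worth a polynomial factor.** With no bound on $G$, going below BRIDGE's floor with one state takes $\tilde\Theta(\epsilon^{-2}(\sigma/\epsilon)^4)$ steps. With $G=O(1)$, one state keeps the rate $\tilde O(\epsilon^{-2})$ down to $\epsilon=\sigma^{4/3}$, and takes $\tilde\Theta(\sigma^4\epsilon^{-5})$ steps below that.

### 4.2 Why large steps do not help

The proof, in Appendix B, has three ingredients.

**Confocal hyperbolas.** To make progress, the policy must cross a family of hyperbolas, and every available direction is nearly tangent to them. A line at angle $\vartheta$ to the tangent advances only $O(\vartheta^2)$ through the family, however long the step.

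**A multiscale staircase.** A large retriever displacement could create a large angle. We split the lower-level solution across logarithmically many scales, so that on a set of constant measure only the finest scale tilts the direction. The coarser scales are too weak to jump over this set.

**Sequential blocks.** A bound on $G$ limits the size of one such obstacle. We chain $\lfloor1/(\epsilon\bar G)\rfloor$ of them, which must be crossed in order.

## 5 Conclusion

Update order can replace the second retriever state, provided that the schedule includes ascent steps. The additional cost is $\tilde\Theta(\bar G\sigma^4\epsilon^{-5})$.

These results concern the smooth problem class used to analyze BRIDGE. The hard instances are not derived from a language model, and we report no experiments. RELAY differentiates the RAG loss with respect to the policy, which BRIDGE avoids. Momentum buffers, gradient accumulators and preconditioners lie outside (1). We have not optimized the logarithms and do not claim that the $\epsilon^{-2}$ term is optimal. The price of one state under gradient noise remains open.

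## A Convergence Guarantee of RELAY

In this section, constants in $O(\cdot)$ and $\lesssim$ depend only on $L,\mu,\Delta$, and not on $C_K$.

We use standard facts about an $L$-smooth, $\mu$-PL function $h$ with minimizer set $S$ (Karimi et al., 2016). First, $\frac\mu2\operatorname{dist}(\eta,S)^2\le h(\eta)-\min h$, and hence $\operatorname{dist}(\eta,S)\le\|\nabla h(\eta)\|/\mu$. Second, a gradient step of size $1/L$ multiplies $h-\min h$ by at most $1-\mu/L$.

### A.1 The hypergradient

Versions of the next lemma are known (Chen et al., 2024). We prove it because we bound $\nabla_\eta f$ only on $S(\theta)$.

**Lemma 1.** *Let $\eta^*\in S(\theta)$. Evaluate $H=\nabla^2_{\eta\eta}g$, $M=\nabla^2_{\theta\eta}g$ and $w=\nabla_\eta f$ at $(\theta,\eta^*)$, and let $H^+$ be the pseudoinverse.*

1. *The spectrum of $H$ lies in $\{0\}\cup[\mu,L]$, and $w\in\operatorname{range}H$.*
2. *$\nabla\Phi(\theta)=\nabla_\theta f(\theta,\eta^*)-MH^+w$, and $\Phi(\theta+u)=\Phi(\theta)+\langle\nabla\Phi(\theta),u\rangle+O(\|u\|^2)$ for all $u$.*
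3. *$\nabla g^*(\theta)=\nabla_\theta g(\theta,\eta^*)$, and $\nabla g^*$ is $O(1)$-Lipschitz.*

*Proof.* We have $0\preceq H\preceq LI$. Applying the PL inequality along an eigenvector near $\eta^*$ shows that each positive eigenvalue is at least $\mu$.

Assumption 2 at $\eta^*$ gives, for all $\eta$ and small $t>0$,
$$t\,[f(\theta,\eta^*)-f(\theta,\eta)]\le g(\theta,\eta)-g^*(\theta)+\frac{t^2\sigma^2}{2\mu}.$$
Take $\eta\in S(\theta)$, divide by $t$ and let $t\to0$. This shows that $f(\theta,\cdot)$ is constant on $S(\theta)$.

Next take $\eta=\eta^*+tv$ with $v\in\ker H$, divide by $t^2$ and let $t\to0$. This gives $-\langle w,v\rangle\le\sigma^2/(2\mu)$ for all such $v$. So $w\perp\ker H$, proving part 1.

Let $\eta^*+v$ be a point of $S(\theta+u)$ nearest to $\eta^*$. Then $\|v\|\le(L/\mu)\|u\|$, and stationarity gives $M^\top u+Hv=O(\|u\|^2)$. Therefore
$$\langle w,v\rangle=\langle H^+w,Hv\rangle=-\langle MH^+w,u\rangle+O(\|u\|^2).$$
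Expanding $f$ and $g$ at $(\theta+u,\eta^*+v)$ proves part 2 and the formula in part 3. The Lipschitz bound follows from $\|v\|\le(L/\mu)\|u\|$. ∎

### A.2 Proof of Theorem 1

Since $1\le\bar G\le1/\epsilon$, the choices (3) give
$$\epsilon\le\bar\sigma\le1,\quad \epsilon K^{-3}\le r\le K^{-3},\quad \lambda\le1/\epsilon,\quad b\le K^{-7},\quad \alpha\le LK^{-10}.$$
Take $C_K$ large enough that $(1-\mu/L)^{K/2}\le\epsilon^3K^{-6}$, which is at most $\epsilon r^2$. Increasing $C_K$ also makes $K$ larger than any given constant.

Consider a period that starts at $(\theta,\eta)$ with $\|\nabla\Phi(\theta)\|>\epsilon$ and
$$\|\theta-\theta_0\|\le\frac4\epsilon\big(\Phi(\theta_0)-\Phi(\theta)\big),\qquad \operatorname{dist}(\eta,S(\theta))\le\frac L\mu.\tag{4}$$
Condition (4) holds initially, and we will show that it is preserved. It implies $\Phi(\theta)\le\Phi(\theta_0)$ and $\|\theta-\theta_0\|\le4\Delta/\epsilon$. Lemma 1 then gives $\|\nabla\Phi(\theta)\|^2\lesssim\Phi(\theta)-\inf\Phi\le\Delta$ and $\|\nabla g^*(\theta)\|\lesssim\bar G$. Put
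$$U=\alpha\|\nabla\Phi(\theta)\|+r^2\lesssim K^{-6}.$$

**Fit and RL step.** After the fit, the retriever is within $O(\epsilon r^2)$ of some $\eta^*\in S(\theta)$. Define $H,M,w$ at $(\theta,\eta^*)$. Let $(\theta+u_k,\eta^*+v_k)$ be the pair after the RL step and $k$ RAG steps. Then
$$u_0=-\alpha\nabla_\theta f(\theta,\eta^*)+O(\alpha\epsilon r^2),\qquad v_0=-\lambda w+O(r^2).\tag{5}$$
Lemma 1 gives $\|\nabla_\theta f(\theta,\eta^*)\|\le\|\nabla\Phi(\theta)\|+O(\bar\sigma)$. Since $\alpha\bar\sigma=Lbr\lesssim r^2$, we get $\|u_0\|\lesssim U$.

**RAG steps.** Let $\bar v_k=-\lambda(I-H/L)^kw$, so that $\|\bar v_k\|\le r(1-\mu/L)^k$. We claim that, for $0\le k\le K$,
$$\|u_k\|\lesssim U,\qquad \|v_k-\bar v_k\|\lesssim(k+1)U.\tag{6}$$
Suppose that $\|u_j\|\le1$ and $\|v_j\|\le2\sqrt U$ for all $j<k$. At these points $\|\nabla_\theta g\|\lesssim\bar G$. Since $Kb\bar G=r^2$, we get $\|u_j\|\lesssim U$ for all $j\le k$. Taylor expansion then gives, at the $j$-th point for $j<k$,
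$$\nabla_\eta g=Hv_j+O(U),\qquad \nabla_\theta g=\nabla g^*(\theta)+Mv_j+O(U).\tag{7}$$
Because $\|I-H/L\|\le1$, each step adds $O(U)$ to $\|v_j-\bar v_j\|$. This proves (6) at $k$, with constants independent of $k$.

As $KU\lesssim K^{-2}\sqrt U$, it follows for large $C_K$ that $\|u_k\|\le1$ and $\|v_k\|\le2\sqrt U$. This closes the induction, and (7) also holds at $j=K$.

**Ascent step.** Let $(\theta^+,\eta^+)$ be the pair at the end of the period. The terms $\nabla g^*(\theta)$ cancel, so (6) and (7) give
$$\theta^+-\theta=u_0-bM\sum_{k<K}\bar v_k+KbM\bar v_K+O(K^2bU).$$
Each $\bar v_k$ lies in $\operatorname{range}H$, so $\sum_{k<K}\bar v_k=LH^+(\bar v_0-\bar v_K)$. Also $\|\bar v_K\|\le r^2$. Using (5), $\alpha=Lb\lambda$ and $br^2=\alpha\epsilon/(LK^3)$, we obtain
$$\theta^+-\theta=-\alpha\nabla\Phi(\theta)+O\!\Big(\frac\alpha K\big(\|\nabla\Phi(\theta)\|+\epsilon\big)\Big).$$

**Descent.** For large $C_K$, the error is at most $\frac\alpha4\|\nabla\Phi(\theta)\|$, and Lemma 1 yields
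$$\Phi(\theta^+)\le\Phi(\theta)-\frac\alpha2\|\nabla\Phi(\theta)\|^2.$$
Hence $\|\theta^+-\theta\|\le2\alpha\|\nabla\Phi(\theta)\|\le\frac4\epsilon(\Phi(\theta)-\Phi(\theta^+))$. Moreover,
$$\operatorname{dist}(\eta^+,S(\theta^+))\le\|v_K\|+\frac L\mu\|\theta^+-\theta\|\le1.$$
So (4) is preserved.

At most $2\Delta/(\alpha\epsilon^2)$ such periods can occur, each with $2K+2$ steps. The total is $O(K^{11}\bar G\bar\sigma^4\epsilon^{-5})$, and $\bar G\bar\sigma^4=\max\{\bar G\sigma^4,\epsilon^3\}$. ∎

## B Lower Bound for Single-State Methods

In this section all hidden constants are absolute, and $\epsilon_0$ is sufficiently small. We write $D^m$ for the $m$-th derivative and use operator norms. Fix a smooth nonincreasing $\zeta$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$.

### B.1 Planar geometry

We use the classical elliptic coordinates. For $\xi\in\mathbb R^2$ and $e=(0,1)$, let
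$$\varrho=\tfrac12(\|\xi+e\|+\|\xi-e\|)\ge1,\qquad q=\tfrac12(\|\xi+e\|-\|\xi-e\|)\in[-1,1].$$
Then $\varrho q=\xi_2$, $\varrho^2+q^2=\|\xi\|^2+1$ and $\|\xi-e\|=\varrho-q$. On $\{|q|<1\}$, the formula
$$\xi=\big(\omega\sqrt{1-q^2},\ q\sqrt{1+\omega^2}\big)$$
defines smooth orthogonal coordinates $(\omega,q)$, with $\varrho=\sqrt{1+\omega^2}$. The level curves of $q$ are branches of confocal hyperbolas, and $\nabla\omega$ is tangent to them.

**Lemma 2.** *Let $|q(\xi)|<1$, and let $W\ne0$ make an angle $\vartheta$ with $\nabla\omega(\xi)$. For every $t\in\mathbb R$,*
$$q(\xi+tW)^2\le q(\xi)^2+\varrho(\xi)^2\sin^2\vartheta.$$

*Proof.* At every point of the plane, $A(\xi)=\xi\xi^\top+\operatorname{diag}(1,0)$ has trace $\varrho^2+q^2$ and determinant $\varrho^2q^2$. Its eigenvalues are therefore $q^2\le\varrho^2$.

The vector $\partial_\omega\xi=(\sqrt{1-q^2},\,q\omega/\varrho)$ is parallel to $\nabla\omega$. From $\langle\xi,\partial_\omega\xi\rangle=\omega$ we get $A\,\partial_\omega\xi=\varrho^2\partial_\omega\xi$. For a unit vector $v\perp W$,
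$$q(\xi+tW)^2\le v^\top A(\xi+tW)v=v^\top A(\xi)v=q^2\cos^2\vartheta+\varrho^2\sin^2\vartheta.\qquad∎$$

**The planar objective.** Let
$$P=\zeta(\varrho)\|\xi-e\|^2+6\,(1-\zeta(\varrho))\,\varrho.$$
This function is smooth and nonnegative, with bounded derivatives of orders one to three. It satisfies $P\le24$ on $\{\varrho\le4\}$ and $P\ge1/16$ on $\{|q|\le3/4\}$.

Its only critical point is $e$. This is clear on $\{\varrho\le2\}$. For $\varrho>2$,
$$\langle\nabla P,\xi-e\rangle=2\zeta\|\xi-e\|^2+\big[6(1-\zeta)-\zeta'\cdot(6\varrho-\|\xi-e\|^2)\big]\langle\nabla\varrho,\xi-e\rangle>0.$$
Here we used $6\varrho\ge(\varrho+1)^2$ on $[2,3]$, and $\langle\nabla\varrho,\xi-e\rangle\ge\varrho-1$, which follows from convexity of $\varrho$. The latter inequality also gives $\|\nabla P\|\ge3$ for $\varrho\ge3$. By compactness,
$$c_P:=\inf\{\|\nabla P(\xi)\|:P(\xi)\ge1/64\}>0.$$

For a small absolute $c_0>0$ fixed below, define
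$$\beta=\zeta(\varrho-1)\,\zeta(8q^2),\qquad Q=(24-P)\beta\ge0,\qquad F=P+Q,\qquad \Psi=c_0\,\omega\beta.$$
The functions $\beta,Q,\Psi$ are smooth and supported in the compact set $\mathcal K=\{\varrho\le4,\ |q|\le3/4\}$. At points with $|q|\le1/2$,
$$\begin{aligned}\varrho\le3&\ \Longrightarrow\ \nabla F=0,\quad\nabla\Psi=c_0\nabla\omega,\\ \varrho\ge3&\ \Longrightarrow\ \partial_qF=\partial_qQ=\partial_q\Psi=0.\end{aligned}\tag{8}$$

### B.2 The multiscale staircase

Set
$$R=\bar G,\qquad s=\epsilon\Lambda/\sigma\le\Lambda^{-4},\qquad \ell_j=2^{-j-1},\qquad r_j=R\ell_j,\qquad \nu=\frac1{16\Lambda}.$$
Let $J$ be the largest index with $r_J\ge s\Lambda^3$. Then $J\ge1$. Since $2^{J+1}\le\epsilon^{-2}$, we also have $J+1\le2\Lambda$.

Mollifying the rounding function gives a smooth nondecreasing $Z$ with $Z(x)=k$ whenever $k\in\mathbb Z$ and $|x-k|\le\frac12-\nu$. It satisfies $|Z^{(m)}|\lesssim\Lambda^m$ for $m=1,2,3$.

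For $1\le j\le J$, let $Z_j(q)=\ell_jZ(q/\ell_j)$. This map is nondecreasing, fixes the multiples of $1/4$, and satisfies $|Z_j(q)-q|\le\ell_j$. Define
$$Q^{[0]}=0,\qquad Q^{[j]}(\omega,q)=Q(\omega,Z_j(q)),\qquad Q^{[J+1]}=Q,$$
extended by zero outside $\mathcal K$. Put $Q_j=Q^{[j+1]}-Q^{[j]}$ for $0\le j\le J$. These functions are smooth, are supported in $\mathcal K$, and sum to $Q$. They satisfy
$$\|D^mQ_j\|_\infty\lesssim\Lambda^m\ell_j^{\,1-m}\qquad(0\le m\le3).\tag{9}$$
For $m=0$ this holds because $Q$ is bounded and Lipschitz. For $m\ge1$ it follows from the chain rule and $|Z_j^{(k)}|\lesssim\Lambda^k\ell_j^{1-k}$.

Call $z\ge0$ *$m$-flat* if $\operatorname{dist}(z/\ell_j,\mathbb Z+\frac12)\ge\nu$ for all $1\le j\le m$. Every $z$ is $0$-flat. If $|q|$ is $m$-flat, then $Z_j'(q)=0$ for $1\le j\le m$, so
$$\partial_qQ_j=0\qquad\text{for all }j<m.\tag{10}$$

### B.3 The hard instance

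Let $n=\lfloor1/(\epsilon R)\rfloor\ge1/(2\epsilon R)$. Write $\theta=R(\xi^1,\dots,\xi^n)$ with $\xi^i\in\mathbb R^2$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/64]$ and $4$ on $[1/32,\infty)$, and let $d=\psi\circ P$. For smooth $V$ supported in $\mathcal K$, define
$$\Gamma_i=\zeta\Big(\sum_{k<i}d(\xi^k)\Big),\qquad \widehat V=\sum_{i=1}^n\Gamma_i\,V(\xi^i).$$
Since $P\ge1/16$ on $\{|q|\le3/4\}$,
$$|q(\xi^k)|\le3/4\ \Longrightarrow\ \Gamma_i\text{ vanishes near this point for every }i>k.\tag{11}$$

**Lemma 3.** *In the variables $(\xi^1,\dots,\xi^n)$, we have $\|D^m\widehat V\|_\infty\lesssim\max_{k\le m}\|D^kV\|_\infty$ for $0\le m\le3$, uniformly in $n$.*

*Proof.* By (11), at most one summand of $\widehat V$ is nonzero near any point. It belongs to the first block with $|q|\le3/4$. So it suffices to bound the derivatives of $\Gamma_i$.

Let $\Sigma=\sum_{k<i}d(\xi^k)$. Its second and third derivatives are block diagonal, hence $O(1)$. Because $d\ge0$ has a bounded Hessian, $\|\nabla d\|^2\lesssim d$. Thus $\|\nabla\Sigma\|^2\lesssim\Sigma\le3$ on the support of $\Gamma_i$. The chain rule finishes the proof. ∎

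Choose $c_0$ so that $\|D\widehat\Psi\|_\infty\le1/2$, and let $C_0=2/c_P$. Fix a smooth compactly supported $\chi$ with $\chi(x)=x$ on $[-1,1]$. For $\eta=(\eta^0,\dots,\eta^J)$, put
$$h_j=sR\,\widehat Q_j,\qquad T_j=h_j\,r_j\,\chi(\eta^j/r_j),$$
and define
$$f=C_0\epsilon\Big(R\sum_{i=1}^nF(\xi^i)-\frac1s\sum_{j=0}^J\eta^j\Big),\qquad g=R^2\,\widehat\Psi+\frac12\|\eta\|^2-\sum_{j=0}^JT_j.$$
The initial point has $\xi^i=(4,0)$ for all $i$, and $\eta=0$.

**Lemma 4.** *This problem satisfies Assumptions 1–3 with absolute $L,\Delta$ and $\mu=1/2$. If some block has $|q(\xi^i)|\le1/2$, then $\|\nabla\Phi(\theta)\|\ge2\epsilon$.*

*Proof.* By (9) and Lemma 3, $\|D_\theta^mh_j\|\lesssim s\Lambda^mr_j^{1-m}$. Hence $\|D^mT_j\|\lesssim s\Lambda^mr_j^{2-m}$ in the variables $(\theta,\eta)$. Summing over $j$ gives
$$\sum_j\|DT_j\|\lesssim s\Lambda R,\qquad \sum_j\|D^2T_j\|\lesssim s\Lambda^3\le\frac1\Lambda,\qquad \sum_j\|D^3T_j\|\lesssim\frac{s\Lambda^3}{r_J}\le1.$$
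The other terms of $f$ and $g$ have bounded second and third derivatives, since $R\ge1$. So the smoothness bounds hold and $g$ is $\frac12$-strongly convex in $\eta$. As $f$ is affine in $\eta$, Assumption 2 holds for every $\gamma_0$. For Assumption 3,
$$\|\nabla_\theta g\|\le R/2+O(s\Lambda R)\le G,\qquad \|\nabla_\eta f\|=C_0\sigma\sqrt{J+1}/\Lambda\le\sigma.$$

Since $|h_j|\lesssim sr_j$, we have $|h_j|<r_j$. Thus $\eta^j=h_j$ solves $\nabla_\eta g=0$, and
$$\Phi=C_0\epsilon R\sum_i\big(F(\xi^i)-\Gamma_iQ(\xi^i)\big)\ge0.$$
Initially every block has $\varrho=\sqrt{17}>4$ and $q=0$. So $\nabla g(\theta_0,\eta_0)=0$ and $\Phi(\theta_0)\le6\sqrt{17}\,C_0$.

If some block has $|q|\le1/2$, there is a first index $i$ with $P(\xi^i)>1/64$. For this index $\Gamma_i=1$, and
$$\nabla_{\theta^i}\Phi=C_0\epsilon\Big(\nabla P(\xi^i)-\sum_{k>i}Q(\xi^k)\,\nabla_{\xi^i}\Gamma_k\Big).$$
Each $\nabla_{\xi^i}\Gamma_k$ is a nonpositive multiple of $\nabla P(\xi^i)$, and $Q\ge0$. Hence $\|\nabla\Phi\|\ge C_0\epsilon c_P=2\epsilon$. ∎

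### B.4 Proof of Theorem 2

Consider one step (1) with arbitrary $a,b,\eta$, and a block $i$ with $z=|q(\xi^i)|\le1/2$. Let $z^+$ be the value of $|q(\xi^i)|$ after the step. By (11), the later gates do not contribute, so
$$\xi^i\leftarrow\xi^i-\frac{aC_0\epsilon}R\nabla F-b\,\Gamma_iW,\qquad W=\nabla\Psi-s\sum_{j=0}^J\ell_j\,\chi(\eta^j/r_j)\,\nabla Q_j.$$

**A closed gate allows no progress.** If $\Gamma_i=0$, then by (8) the step is zero or parallel to $\nabla\omega$. Lemma 2 gives $z^+\le z$.

**One step makes little progress.** We claim that, for an absolute $C_1$ and $0\le m\le J$,
$$z\text{ is }m\text{-flat}\ \Longrightarrow\ (z^+)^2\le z^2+C_1(s\Lambda\ell_m)^2.\tag{12}$$
Suppose first that $\varrho\ge3$. Each $Z_j$ maps $[-1/2,1/2]$ into itself, so (8) gives $\partial_qQ_j=0$ for all $j$. The step is again zero or parallel to $\nabla\omega$, and $z^+\le z$.

Suppose next that $\varrho<3$. By (8), the step is a multiple of $W$. Write $W=W_\omega\nabla\omega+W_q\nabla q$. Then (8), (9) and (10) give
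$$W_\omega=c_0+O(s\Lambda)\ge c_0/2,\qquad |W_q|\lesssim s\Lambda\sum_{j\ge m}\ell_j\lesssim s\Lambda\ell_m.$$
On $\mathcal K$, the vectors $\nabla\omega$ and $\nabla q$ are orthogonal, with norms bounded above and below. So $|\sin\vartheta|\lesssim s\Lambda\ell_m$, and Lemma 2 proves (12).

**A set that cannot be skipped.** Define the closed set
$$E=\big\{x\in[\tfrac14,\tfrac12]:\ \operatorname{dist}(x/\ell_j,\mathbb Z+\tfrac12)\ge2\nu\ \text{ for all }1\le j\le J\big\}.$$
Each $j$ removes a fraction $4\nu$ of the interval, and $4\nu J\le1/2$. So $E$ has measure at least $1/8$.

Put $\kappa=2C_1(s\Lambda\ell_J)^2$. We claim that
$$z\le x,\ x\in E\ \Longrightarrow\ z^+\le x+\kappa.\tag{13}$$
Let $m$ be the largest index in $\{1,\dots,J\}$ with $x-z\le\nu\ell_m$, or $m=0$ if there is none. Then $z$ is $m$-flat.

If $m<J$, then $x-z>\nu\ell_{m+1}$. Since $x\ge1/4$ and $s\Lambda\le\Lambda^{-3}$,
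$$x^2-z^2\ge\frac{x-z}4>\frac{\ell_m}{128\Lambda}\ge C_1(s\Lambda\ell_m)^2.$$
So (12) gives $z^+\le x$.

If $m=J$, then (12) gives $(z^+)^2\le x^2+\kappa/2\le(x+\kappa)^2$. This proves (13).

Apply (13) to the smallest point of $E\cap[z,\infty)$, if that set is nonempty. It follows that $E\cap[z,z^+]$ has measure at most $\kappa$.

**Counting steps.** Let $\tau_i$ be the first time at which $|q(\xi^i)|>1/2$, and let $\tau_0=0$. For $i\ge2$, (11) gives $\Gamma_i=0$ at all times before $\tau_{i-1}$. Hence block $i$ has $q=0$ up to and including time $\tau_{i-1}$. In particular, if some $\tau_i$ is infinite, then so is $\tau_n$.

Otherwise, the intervals $[z,z^+]$ traversed by block $i$ between times $\tau_{i-1}$ and $\tau_i$ cover $E$. Therefore $\tau_i-\tau_{i-1}\ge1/(8\kappa)$.

The choice of $J$ gives $\ell_J<2s\Lambda^3/R$. Thus
$$\tau_n\ge\frac n{8\kappa}\gtrsim\frac1{\epsilon R}\cdot\frac{R^2}{s^4\Lambda^8}=\frac{\bar G\,\sigma^4}{\epsilon^5\Lambda^{12}}.$$
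By Lemma 4, $\|\nabla\Phi(\theta_t)\|\ge2\epsilon$ for every $t<\tau_n$. ∎
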